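# The Cost of Stability Beyond Smoothness: Tight Bounds for Low-Noise Convex Learning under Moderate Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

On-average model stability is a standard route to generalization bounds for stochastic gradient descent (SGD) and asynchronous SGD (ASGD) with non-smooth losses. Existing results estimate it for particular update rules. This paper asks how small it can be for any first-order algorithm. We consider non-negative convex losses with $\alpha$-Hölder continuous gradients, $0\le\alpha<1$, and zero optimal risk over the unit ball. First, we prove that every algorithm that attains the optimal risk $n^{-(1+\alpha)/2}$ from $n$ examples and $K\ge n$ queries in the ball has, in sufficiently high dimension, worst-case stability at least

$$\frac1n+\Big(\frac nK\Big)^{\frac{1+3\alpha}{1-\alpha}}.$$

All rates here are up to logarithmic factors. Thus optimal learning at linear cost is almost maximally unstable for every fixed $\alpha<1$. Second, we give a matching asynchronous algorithm for average delays up to $n^{2\alpha/(1+3\alpha)}$. In this range, stability of order $1/n$ costs $n^{2(1+\alpha)/(1+3\alpha)}$ gradient evaluations. For $0<\alpha<1$, this is less than the $n^{2/(1+\alpha)}$ known for SGD.

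## 1 Introduction

A learning algorithm is stable if replacing one training example barely changes its output. Hardt et al. [11] showed that SGD on smooth convex losses is both stable and accurate after $K\asymp n$ steps. Lei and Ying [14] extended the approach to $\alpha$-Hölder continuous gradients by means of *on-average model stability*, denoted $\epsilon_{\rm stab}$. When the optimal risk is zero, they obtain $\epsilon_{\rm stab}=\mathcal O(1/n)$ and hence the optimal risk $\mathcal O(n^{-(1+\alpha)/2})$. Their analysis needs $K\asymp n^{2/(1+\alpha)}$ steps.

Deng et al. [9] carried this analysis over to ASGD. They argue that delays can improve stability. After their Theorem 5, they also suggest that without delays their argument gives the optimal risk with only $K\asymp n$ steps. Both points lead to a question that the analysis of one update rule cannot answer: *with $K$ possibly delayed gradients, how stable can an accurate learner be?*

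We study this question in the low-noise Hölder setting of [9], with the same stability measure. The results are as follows.

- We prove that every first-order algorithm with nearly optimal risk has worst-case stability $\widetilde\Omega\big(1/n+(n/K)^{(1+3\alpha)/(1-\alpha)}\big)$ in high dimension. The bound covers randomized algorithms with feasible queries, under any delays.
- In particular, $K=\widetilde{\mathcal O}(n)$ forces $\epsilon_{\rm stab}=\widetilde\Omega(1)$ for every fixed $\alpha<1$. For $\alpha=1$, the same budget gives $\mathcal O(1/n)$ [14]. Beyond smoothness, the optimal risk is attainable at nearly linear cost, but model stability cannot certify it.
- We give a matching algorithm when the average delay satisfies $\bar\tau\le n^{2\alpha/(1+3\alpha)}$ and $K$ exceeds $n$ by a polylogarithmic factor. For $\alpha=0$ it matches at every delay, once $K$ exceeds $(1+\bar\tau)n$ by such a factor.

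## 2 Related Work

**Asynchronous training.** Stability bounds for ASGD were given for non-convex losses in [17], for quadratic losses in [8], and for convex smooth and Hölder losses in [9]. The recent paper [23] sharpens the excess risk guarantees and allows heterogeneous data. These are upper bounds for specific iterations. Oracle lower bounds under delays [22] concern the risk and place no condition on stability.

**Limits of algorithmic stability.** The closest lower bounds are those of Bassily et al. [6], for the uniform argument stability of gradient descent and SGD, and of Koren et al. [12], for the average argument stability of SGD. Both treat $\alpha=0$ and use the form of the update. Amir et al. [3] bound the risk of full-batch methods from below. Ahn et al. [1] study reproducibility under inexact oracles, whereas our oracle is exact. The trade-off of Chen et al. [7] is statistical and does not yield a computational term. For smooth losses, Attia and Koren [5] showed that stability costs only logarithmic factors.

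**Techniques.** Our lower bound uses smoothed maxima [10], random rotations and orthogonal subproblems [20], and the Poisson representation of Gumbel perturbations [15]. The new ingredient is a cascade that forces any algorithm to amplify a very weak dependence on individual examples. The upper bound combines known tools: regularization [5], accelerated variance reduction [2, 13] for Hölder losses [16, 18], low-noise minibatch acceleration [21], bagging [19], and asynchronous minibatching [4].

## 3 Preliminaries

**Notations.** Norms are Euclidean, $\Omega$ is the unit ball of $\mathbb R^d$, and $\Pi_\Omega$ is the projection onto it. We fix $\alpha\in[0,1)$ and write $p=2\alpha/(1+\alpha)$. A tilde hides powers of $\log n$. Hidden constants and powers may depend on $\alpha$, but not on $d$. We always take $n$ sufficiently large.

The data set $\mathcal S=(z_1,\dots,z_n)$ is drawn i.i.d. from a distribution $\mathcal D$. The population and empirical risks are $F(w)=\mathbb E_zf(w;z)$ and $F_{\mathcal S}(w)=\frac1n\sum_if(w;z_i)$. A *problem* is a pair $(f,\mathcal D)$ satisfying the following two assumptions.

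**Assumption 1.** Each $f(\cdot;z)$ is non-negative, convex and differentiable on $\mathbb R^d$, and $\|\nabla f(w;z)-\nabla f(v;z)\|\le\|w-v\|^\alpha$.

**Assumption 2.** There is $w^*\in\Omega$ with $F(w^*)=0$.

The excess generalization error is then $\epsilon_{\text{ex-gen}}=\mathbb EF(A(\mathcal S))$. No learner beats the order $n^{-(1+\alpha)/2}$ on all problems. To see this, take $z$ uniform on $[2n]$ and $f(w;z)=\frac14|w_z-w_z^*|^{1+\alpha}$, with random signs $w^*_z=\pm(2n)^{-1/2}$. At least half of the signs are never observed.

**Definition 1 (First-order algorithm with delays).** At step $k=1,\dots,K$, the algorithm chooses $w_k\in\Omega$ and $i_k\in[n]$. It receives $f(w_k;z_{i_k})$ and $\nabla f(w_k;z_{i_k})$ after step $k+\tau_k$. After step $K$ it outputs $A(\mathcal S)\in\Omega$. Its choices may depend in any way on its random seed and on the answers received. The delays $\tau_k\ge0$ are arbitrary fixed integers, and a bound $\bar\tau\ge\frac1K\sum_k\tau_k$ is known.

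This definition includes projected ASGD with any learning rates and any averaging of the iterates.

**Definition 2 (On-average model stability [14]).** Let $\mathcal S^{(i)}$ be $\mathcal S$ with $z_i$ replaced by an independent copy. With the same seed in both runs, set

$$\epsilon_{\rm stab}=\frac1n\sum_{i=1}^n\mathbb E\|A(\mathcal S)-A(\mathcal S^{(i)})\|^2,\qquad \epsilon_1=\frac1n\sum_{i=1}^n\mathbb E\|A(\mathcal S)-A(\mathcal S^{(i)})\|.$$

Clearly $\epsilon_1^2\le\epsilon_{\rm stab}\le4$. The following form of [14, Theorem 2(c)] links stability to generalization.

**Lemma 1.** *On every problem, $\mathbb EF(A(\mathcal S))\le3\,\mathbb EF_{\mathcal S}(A(\mathcal S))+3\,\epsilon_{\rm stab}^{(1+\alpha)/2}$.*

To yield the optimal risk, this inequality needs $\epsilon_{\rm stab}=\mathcal O(1/n)$.

## 4 Stability Lower Bounds in the Non-smooth Case

Fix $c\ge2$. We call an algorithm *accurate* in dimension $d$ if $\epsilon_{\text{ex-gen}}\le n^{-(1+\alpha)/2}\log^cn$ on every problem in that dimension. Hidden factors may now also depend on $c$. The proofs are in Appendix B.

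### 4.1 Forced Amplification

The main lemma says that resampling very few examples moves the output of any accurate algorithm a long way.

**Lemma 2.** *Let $n\le K\le n^2$. There are $d\le e^{\mathcal O(n\log n)}$, an integer $t=\widetilde{\mathcal O}(1)$, and a random problem in dimension $d$ with the following property. Let $\mathcal S^T$ be obtained by resampling a uniformly random set $T$ of $t$ examples. Then every accurate $K$-step algorithm satisfies*

$$\mathbb E\|A(\mathcal S)-A(\mathcal S^T)\|=\widetilde\Omega\Big((n/K)^{\frac{1+3\alpha}{2(1-\alpha)}}\Big).$$

The problem has $\widetilde\Theta(n)$ groups, so most groups receive at most $R=\widetilde\Theta(K/n)$ queries. In each group, the learner must uncover a sequence of useful directions. Each is revealed only together with a nuisance direction.

The first useful direction appears only at points built from $\widetilde\Omega(n)$ examples, and its nuisance direction records which examples were used. This first record is tiny. However, it selects the nuisance direction at the next level, which may be larger. Hölder continuity allows a squared nuisance norm $x$ at one level to produce about $x^pR^{-1-p}$ at the next. Since $p<1$, this recursion converges to $R^{-(1+p)/(1-p)}=R^{-(1+3\alpha)/(1-\alpha)}$.

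### 4.2 Stability of Accurate Algorithms

**Theorem 1 (Lower bound).** *Let $0\le\alpha<1$ and $K\ge n$. There is $d\le e^{\mathcal O(n\log n)}$ such that, under any delays, every $K$-step algorithm that is accurate in dimension $d$ satisfies, on some problem,*

$$\epsilon_{\rm stab}\ge\epsilon_1^2=\widetilde\Omega\Big(\frac1n+\Big(\frac nK\Big)^{\frac{1+3\alpha}{1-\alpha}}\Big).$$

**Corollary 1.** *In the setting of Theorem 1, $K=\widetilde{\mathcal O}(n)$ forces $\epsilon_{\rm stab}=\widetilde\Omega(1)$ on some problem. A guarantee $\epsilon_{\rm stab}=\widetilde{\mathcal O}(1/n)$ on all problems requires $K=\widetilde\Omega(n^{2(1+\alpha)/(1+3\alpha)})$.*

**Remark 1.** Corollary 1 does not contradict Theorem 5 of [9], whose bound contains a term $\bar\tau^{-1/2}$. It concerns the comment after that theorem. For $\alpha<1$ and $K\asymp n$, no choice of learning rates, delays or update rule makes Lemma 1 deliver the optimal risk on all problems.

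## 5 Stability and Generalization Upper Bounds

The proofs for this section are in Appendix C. We first build a learner that works in *rounds*: the queries in a round depend only on answers from earlier rounds.

The learner approximates a regularized empirical minimizer, which is stable. A coarse approximation of that minimizer may overfit. A second phase therefore restores the risk on fresh examples, while moving no farther than the order of the approximation error.

**Lemma 3.** *Let $1\le R\le n^{(1-\alpha)/(1+3\alpha)}$. There is a learner that uses at most $n/2$ examples and makes $\widetilde{\mathcal O}(nR)$ queries in $\widetilde{\mathcal O}(Rn^{(1+\alpha)/(1+3\alpha)})$ rounds. On every problem, its expected risk is $\mathcal O((\log n/n)^{(1+\alpha)/2})$. Resampling any one example changes its output by $\mathcal O(R^{-(1+3\alpha)/(1-\alpha)})$ in mean square.*

Rounds can be implemented knowing only the average delay.

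**Lemma 4.** *A learner that makes $Q$ queries in $D$ rounds can be run in the model of Definition 1, with the same output, whenever $K\ge C\big(Q+(1+\bar\tau)D\log(2Q)\big)$. Here $C$ is an absolute constant.*

When delays are long, we use the waiting time to run more copies of the learner and then average them.

**Theorem 2 (Upper bound).** *Let $0\le\alpha<1$ and $K_0=n+\bar\tau\,n^{(1+\alpha)/(1+3\alpha)}$. There is a constant $C$ such that, for $K\ge K_0\log^Cn$, some $K$-step algorithm satisfies, on every problem in every dimension,*

$$\epsilon_{\text{ex-gen}}=\mathcal O\Big(\Big(\frac{\log n}n\Big)^{\frac{1+\alpha}2}\Big),\qquad \epsilon_{\rm stab}=\widetilde{\mathcal O}\Big(\frac1n+\frac n{K_0}\Big(\frac{K_0}K\Big)^{\frac{1+3\alpha}{1-\alpha}}\Big).$$

If $\bar\tau\le n^{2\alpha/(1+3\alpha)}$, then $K_0\le2n$. If $\alpha=0$, then $K_0$ cancels from the stability bound. In both cases the two theorems match.

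**Corollary 2 (Optimal trade-off).** *Suppose that $\alpha=0$ or $\bar\tau\le n^{2\alpha/(1+3\alpha)}$, and that $K\ge K_0\log^Cn$. Among accurate algorithms, the best dimension-free stability guarantee is*

$$\epsilon_{\rm stab}=\widetilde\Theta\Big(\frac1n+\Big(\frac nK\Big)^{\frac{1+3\alpha}{1-\alpha}}\Big).$$

For example, take $\alpha=1/2$ and $\bar\tau\le n^{2/5}$. Stability $\widetilde{\mathcal O}(1/n)$ then costs $\widetilde\Theta(n^{6/5})$ steps, compared with $n^{4/3}$ in [14].

## 6 Concluding Remarks

For low-noise convex learning beyond smoothness, stability is polynomially more expensive than accuracy. Under moderate delays, the optimal stability depends only on the numbers of examples and gradient evaluations, up to logarithmic factors. It remains open whether this persists for $\alpha>0$ and longer delays, and whether the lower bound holds in polynomial dimension.

## References

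[1] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. Shamir. Reproducibility in optimization: Theoretical framework and limits. *NeurIPS*, 2022.

[2] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.

[3] I. Amir, Y. Carmon, T. Koren, and R. Livni. Never go full batch (in stochastic convex optimization). *NeurIPS*, 2021.

[4] A. Attia, O. Gaash, and T. Koren. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. Preprint, 2024.

[5] A. Attia and T. Koren. Uniform stability for first-order empirical risk minimization. *COLT*, 2022.

[6] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

[7] Y. Chen, C. Jin, and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. Preprint, 2018.

[8] X. Deng, L. Shen, S. Li, T. Sun, D. Li, and D. Tao. Towards understanding the generalizability of delayed stochastic gradient descent. arXiv:2308.09430.

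[9] X. Deng, T. Sun, S. Li, D. Li, and X. Lu. Stability and generalization of asynchronous SGD: Sharper bounds beyond Lipschitz and smoothness. *NeurIPS*, 2024.

[10] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

[11] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[12] T. Koren, R. Livni, Y. Mansour, and U. Sherman. Benign underfitting of stochastic gradient descent. *NeurIPS*, 2022.

[13] D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

[14] Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

[15] C. Maddison, D. Tarlow, and T. Minka. A* sampling. *NeurIPS*, 2014.

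[16] Y. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 2015.

[17] J. Regatti, G. Tendolkar, Y. Zhou, A. Gupta, and Y. Liang. Distributed SGD generalizes well under asynchrony. *Allerton*, 2019.

[18] A. Rodomanov, X. Jiang, and S. Stich. Universality of AdaGrad stepsizes for stochastic optimization: Inexact oracle, acceleration and variance reduction. *NeurIPS*, 2024.

[19] J. Soloff, R. Barber, and R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.

[20] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[21] B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.

[22] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

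[23] Sharper generalization guarantees for asynchronous SGD: Beyond Lipschitzness, smoothness and data homogeneity. *ICML*, 2026.

# Appendix

## A Background Knowledge

### A.1 Useful Inequalities and Proof of Lemma 1

On any problem, almost every loss $f=f(\cdot;z)$ satisfies

$$f(v)\le f(w)+\langle\nabla f(w),v-w\rangle+\|v-w\|^{1+\alpha},\tag{A.1}$$

$$\|\nabla f(w)\|^2\le4f(w)^p,\qquad\|\nabla f(v)-\nabla f(w)\|^2\le4\big(f(v)-f(w)-\langle\nabla f(w),v-w\rangle\big)^p.\tag{A.2}$$

Inequality (A.1) follows by integration. For $\alpha>0$, (A.2) is the self-bounding property [9, Lemma A.4], applied to $f$ and to $f$ minus its tangent at $w$. For $\alpha=0$, with $0^0=1$, it follows from Assumption 1 and $\nabla f(w^*)=0$. Taking $w=w^*$ in (A.1) also gives $f\le4$ on $\Omega$.

By (A.1), (A.2) and Young's inequality, $f(v)\le3f(w)+3\|v-w\|^{1+\alpha}$. Apply this to $f(\cdot;z_i)$ with $v=A(\mathcal S^{(i)})$ and $w=A(\mathcal S)$. The left side has expectation $\mathbb EF(A(\mathcal S))$. Averaging over $i$ and using Jensen's inequality proves Lemma 1. ∎

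### A.2 Smoothed Maxima

For finitely many convex functions $y_i$, called *entries*, and vectors $\|d_i\|\le1$, define

$$\operatorname{smax}_h(y_i)=\max_\mu\Big\{\sum_i\mu_iy_i-\frac h2\Big\|\sum_i\mu_id_i\Big\|^2\Big\},$$

where $\mu$ ranges over probability vectors.

**Lemma A.1.**

1. *This function is convex and lies in $[\max_iy_i-h/2,\ \max_iy_i]$.*
2. *Entries more than $2h$ below the maximum at a point can be lowered or deleted without changing the function near that point.*
3. *If the $y_i$ are affine with slopes $b+sd_i$, the gradient is $b+s\sum_i\mu_id_i$. Its $\alpha$-Hölder constant is at most $2s^{1+\alpha}h^{-\alpha}$.*
4. *Suppose there are at most three entries, the $d_i$ are orthonormal, and each entry is $s$-Lipschitz with gradient Hölder constant $C$. Then the gradient is $\sum_i\mu_i\nabla y_i$. Its Hölder constant is at most $C+3s^{1+\alpha}h^{-\alpha}$.*

*Proof.* Part 1 is immediate. Write $\bar d=\sum_i\mu_id_i$. An optimal $\mu$ is supported on the maximizers of $y_i-h\langle d_i,\bar d\rangle$, which gives part 2.

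In part 3, strong concavity in $\bar d$ makes $\bar d$ unique and $(s/h)$-Lipschitz in $w$. Over a distance $r$, the gradient therefore changes by at most $s\min\{2,sr/h\}\le2s(sr/h)^\alpha$.

In part 4, $\mu$ is the projection of $(y_i/h)_i$ onto the simplex. Over a distance $r$ it changes by at most $\sqrt3\min\{1,sr/h\}$, which gives the claim. ∎

## B Proof of the Stability Lower Bounds (Section 4 in the main text)

An algorithm without delays can simulate any fixed delays. We therefore assume that all answers arrive immediately.

### B.1 Parameters

Let $n\le K\le n^2$. For a constant $C_0$ chosen in B.3, put

$$L=\lceil\log n\rceil,\quad\ell=L^2,\quad N=n^4,\quad G=\lfloor n/\log^{C_0}n\rfloor,\quad R=\lceil10K/G\rceil,\quad B=8R\ell,$$

$$\sigma=G^{-\alpha/2},\quad\varepsilon=G^{-(1+\alpha)/2},\quad\eta=\frac{\varepsilon}{30L^2},\quad\rho=\frac{G\eta}{2n},\quad m'=\Big\lfloor\Big(\frac{G\eta}{2\sigma}\Big)^2\Big\rfloor,\quad m=\Big\lfloor\Big(\frac{m'\eta}{2\sigma}\Big)^2\Big\rfloor.$$

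Then $\sigma^2=G\varepsilon^2=\varepsilon^p$ and $m\le m'\le G$. Moreover $m=\widetilde\Theta(n)$, $\rho=\widetilde\Theta(\varepsilon)$, and $R,B=\widetilde\Theta(K/n)$. Next let

$$c_*=\frac{\eta}{6\varepsilon RB\log(NB)}=\widetilde\Theta(R^{-2}),\qquad\Delta_*=\varepsilon c_*^{1/(1-p)},\qquad\kappa=n^{-5}\Delta_*,\qquad\gamma_0=\kappa\rho.$$

With $t_1=2^{-n}$ and $t_j=1/B$ for $j\ge2$, define for $j\ge1$

$$H_j=\frac{\gamma_{j-1}}{2\log(N/t_j)},\qquad\Delta_j=\frac{H_j}{3R},\qquad s_j=\Delta_j^{p/2},\qquad\gamma_j=\frac{\eta s_j^2}{\sigma^2B}.$$

These definitions give $\kappa n^{-4}\le\Delta_1\le\kappa$ and

$$\Delta_{j+1}/\Delta_*=(\Delta_j/\Delta_*)^p.$$

Hence $\Delta_j$ is non-decreasing and at most $\Delta_*\le\varepsilon$. Also $\Delta_L/\Delta_*\ge n^{-9p^{L-1}}\to1$. For large $n$ we obtain

$$\Delta_L\ge\Delta_*/2,\qquad\kappa\sqrt n\le s_1\le\dots\le s_L\le\sigma,\qquad6\Delta_j\le\min\{\gamma_{j-1},\gamma_j\},\qquad\gamma_j\le\eta/10.\tag{B.1}$$

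### B.2 The Random Problem

An example is a uniformly random pair $z=(a,g)\in[N]\times[G]$, with *identifier* $a$ and *group* $g$.

**Nodes.** The nodes of level $0$ are the $m$-element subsets of $[N]$, called *cells*. Each group has its own forest rooted at the cells. For $1\le j\le L$, each node $\pi$ of level $j-1$ has $N$ children in that forest. They receive *times* $t_\omega$, the first $N$ points of a unit-rate Poisson process on $[t_j,\infty)$. These processes are independent across parents and groups.

For nodes $\pi,\omega$ of levels $j-1$ and $j$ in the same forest, define the *bonus*

$$\beta(\pi,\omega)=\begin{cases}H_j\max\{0,\log(N/t_\omega)\},&\omega\text{ is a child of }\pi,\\0,&\text{otherwise.}\end{cases}$$

Thus $0\le\beta(\pi,\omega)\le\gamma_{j-1}/2$.

**Vectors.** Take a space $\mathbb R^{d_0}$ whose orthonormal basis consists of $u$, vectors $\xi_a$ for $a\in[N]$, vectors $u_{g,j}$ for $g\in[G]$ and $j\in[L]$, and one vector $v_\omega$ for each node of positive level. Then $d_0\le e^{\mathcal O(n\log n)}$. For an identifier $a$, a cell $\pi$, and a level-$j$ node $\omega$ of group $g$, put

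$$b_a=\varepsilon u+\sigma\xi_a,\qquad q_\pi=\kappa\sum_{a\in\pi}b_a,\qquad q_\omega=\sigma u_{g,j}+s_jv_\omega.$$

We write $Z_0=\varepsilon\langle u,w\rangle$ and $Z_{g,j}=\sigma\langle u_{g,j},w\rangle$, with $Z_{g,0}=Z_0$.

**Losses.** Let

$$\Lambda_1(w)=\max\Big\{\sum_a\mu_a(\langle b_a,w\rangle-2\eta)-\frac12\Big\|\sum_a\mu_ab_a\Big\|^2:\ 0\le\mu_a\le\frac1{m'},\ \sum_a\mu_a\le1\Big\},$$

and let $\Lambda_j=0$ for $j\ge2$. The gradient $\nabla\Lambda_1=\sum_a\mu_ab_a$ is $1$-Lipschitz and has norm at most $2\sigma$.

With $\pi$ and $\omega$ ranging over all nodes of levels $j-1$ and $j$ in group $g$, define

$$X_{g,j}=\operatorname{smax}_{\Delta_j}\big(-\langle q_\omega,w\rangle\big)_\omega,\qquad Y_{g,j}=\Lambda_j+\operatorname{smax}_{\Delta_j}\big(\langle q_\pi-q_\omega,w\rangle+\beta(\pi,\omega)\big)_{\pi,\omega}.$$

By (B.1), the slopes in each family lie within $2s_j$ of a common vector. We smooth as in Lemma A.1(3), with $s=2s_j$. Finally, smoothing as in Lemma A.1(4), set

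$$\psi_a=\frac\eta2+\operatorname{smax}_\eta\big(0,\ 17L\eta-\langle b_a,w\rangle\big),\qquad\psi_{g,j}=\frac\eta2+\operatorname{smax}_\eta\big(0,\ X_{g,j}-4\eta,\ Y_{g,j}-8\eta\big),$$

$$\bar f(w;(a,g))=\psi_a(w)+\sum_{j=1}^L\psi_{g,j}(w).$$

### B.3 Verification of the Assumptions

Each $\psi$ is convex and non-negative. Since $s_j^{1+\alpha}=\Delta_j^\alpha$, the gradients of $X_{g,j}$ and $Y_{g,j}$ have Hölder constant $\mathcal O(1)$. They also have norm $\mathcal O(\sigma)$. Since $\sigma^{1+\alpha}\eta^{-\alpha}=\mathcal O(L^2)$, the Hölder constant of $\nabla\bar f$ is at most $C_1L^3$ for an absolute constant $C_1$.

Choose $\bar w^*$ in the span of $u$ and the $u_{g,j}$ so that every $Z$ equals $20L\eta$. Then $\|\bar w^*\|^2=(20L\eta/\varepsilon)^2(1+L)\le1$. At this point $X_{g,j}\le0$ and $Y_{g,j}\le\eta$. In every $\psi$, the entry $0$ therefore exceeds the others by more than $2\eta$. Hence $\bar f(\bar w^*;z)=0$.

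Let $U:\mathbb R^{d_0}\to\mathbb R^d$ be a uniformly random linear isometry, and set

$$f(w;z)=\bar f(U^\top w;z)/(C_1L^3).$$

Assumptions 1 and 2 hold for every realization. Write $\bar F=\mathbb E_z\bar f$. We fix $C_0$ large enough that every accurate algorithm has

$$\mathbb E\bar F(U^\top A(\mathcal S))\le\eta/100.\tag{B.2}$$

Small risk forces progress to the last level. To see this, let $\|w\|\le1$. Bound the maximum in $Y_{g,j}$ from below by the average of its entries, and use uniform weights in $\Lambda_1$. An average of at least $N$ orthonormal vectors has norm at most $n^{-2}=o(\eta)$. Therefore

$$\psi_{g,j}\ge Z_{g,j-1}-Z_{g,j}-11\eta,\qquad\mathbb E_a\psi_a\ge17L\eta-Z_0-\eta.$$

Summing gives $\mathbb E_a\bar f(w;(a,g))\ge5L\eta-Z_{g,L}$. In particular,

$$\#\{g:Z_{g,L}<2\eta\}\le G\,\bar F(w)/\eta.\tag{B.3}$$

### B.4 A Simulated Oracle

We now describe a simulation that discloses only a few vectors per query. In B.5 we show that it reproduces the true run with high probability.

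Initially it discloses $Ub_a$ for each identifier in $\mathcal S$. These identifiers, and all cells formed from them, are *known*. A node of positive level becomes known when $Uq_\omega$ and $t_\omega$ are disclosed.

A group is *active* until it receives its $(R+1)$-st query. At that moment, the images of all its basis vectors and all its times are disclosed. At most $K/R\le G/10$ groups ever become inactive.

For a query or output $w$, let $w^\circ$ be the projection of $U^\top w$ onto the span of the vectors whose images were disclosed earlier. This point is determined by the history, and $\|w^\circ\|\le1$.

**Exploration.** In an active group, each known node $\pi$ of level $j-1$ has a threshold $T_\pi$, initially $t_j$. Its known children are those with $t_\omega\le T_\pi$.

When the group is queried at $w$, do the following at each level $j$ that has a known parent. Let $\pi$ range over the level-$(j-1)$ nodes known before the query, and put $y_\pi=\langle q_\pi,w^\circ\rangle$. Choose $\theta$ such that

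$$\sum_\pi\big(Ne^{(y_\pi-\theta)/H_j}-T_\pi\big)_+=\ell.\tag{B.4}$$

Then update

$$T_\pi\leftarrow\max\big\{T_\pi,\ Ne^{(y_\pi-\theta+3\Delta_j)/H_j}\big\},\tag{B.5}$$

and disclose the children whose times are now at most their parent's threshold. The intervals whose lengths are summed in (B.4) form the *core* of this exploration.

**Answer.** The simulation deletes all unknown identifiers from $\Lambda_1$. It also deletes every entry of $X_{g,j}$ or $Y_{g,j}$ that involves a node that is still unknown. An $X$ or $Y$ with no remaining entries is deleted from its $\psi$. The simulation returns the value and gradient of the resulting loss. Both depend only on disclosed information.

**Failure.** The simulation stops and *fails* in any of three cases:

- a core contains no Poisson point;
- some positive level of an active group has more than $B$ known nodes;
- $\|U^\top w-w^\circ\|>\Delta_1/100$ for some query or for the output.

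**Lemma B.1.** *For a suitable $d=d_0n^{\mathcal O(1)}$, the failure probability is $o(1)$.*

*Proof.* Fix a group and a level, and let $V=\sum_\pi T_\pi$, summed over known parents. Before failure there are at most $1/t_j$ such parents, so their initial thresholds contribute at most $1$ in total. Since $3\Delta_j/H_j=1/R$, an exploration replaces $V$ by at most $e^{1/R}(V+\ell)$. There are at most $R$ explorations, so

$$V\le e(1+R\ell)\le4R\ell<N.\tag{B.6}$$

Each newly explored region is determined by the past and is disjoint from the earlier ones. Conditionally on the past, it carries a fresh Poisson process. A core is therefore empty with probability $e^{-\ell}$. By (B.6), the total number of points found at this level is dominated by a Poisson variable of mean $4R\ell$. It exceeds $B$ with probability at most $e^{-R\ell}$. Since $B<N$, all points found before failure are times of actual children. A union bound handles the first two cases.

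For the third case, condition on the data, the times, the seed and the disclosed vectors. On the orthogonal complement of their span, $U$ is a uniformly random isometry into the orthogonal complement of their images. Hence

$$\mathbb E\|U^\top w-w^\circ\|^2\le d_0/(d-d_0).\tag{B.7}$$

Since $\Delta_1\ge n^{-\mathcal O(1)}$, Markov's inequality and a union bound finish the proof. ∎

### B.5 The Simulation Is Exact

**Lemma B.2.** *If the simulation does not fail, all its answers equal the true answers.*

*Proof.* Fix a query $w$ to group $g$. We make all comparisons at $w^\circ$. Unless stated otherwise, "known" refers to the moment before the query.

*Step 1: identifiers.* Put $e_a=\langle b_a,w^\circ\rangle-Z_0=\sigma\langle\xi_a,w^\circ\rangle$. The component of $w^\circ$ along $u$ and the $\xi_a$ is a combination of known vectors $b_a$. Therefore $e_a=0$ for unknown $a$, and

$$\sum_ae_a=GZ_0,\qquad\sum_ae_a^2\le\sigma^2.\tag{B.8}$$

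Call $a$ *heavy* if $e_a\ge\rho$. Heavy identifiers are known. The other identifiers contribute at most $n\rho=G\eta/2$ to the first sum. By the Cauchy–Schwarz inequality, $Z_0\ge\eta$ implies that at least $m'$ identifiers are heavy.

An optimal $\mu$ in $\Lambda_1$ maximizes, over the same constraints, the linear function with coefficients

$$Z_0+e_a-2\eta-\langle b_a,\nabla\Lambda_1\rangle,\qquad\text{where }0\le\langle b_a,\nabla\Lambda_1\rangle\le\varepsilon^2+\sigma^2/m'\le\rho/4.$$

If $Z_0<\eta$, unknown identifiers have coefficients below $-\eta$. If $Z_0\ge\eta$, at least $m'$ heavy identifiers beat them by at least $\rho/2$, and these can carry all the weight. In both cases, unknown identifiers receive weight zero.

*Step 2: parents.* We claim that one of the following holds at level $j=1$ in every group, and at every level $j$ in an active group:

- **(P1)** some known parent $\pi^*$ has $\langle q_{\pi^*},w^\circ\rangle\ge\langle q_\pi,w^\circ\rangle+\gamma_{j-1}$ for all unknown parents $\pi$;
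- **(P2)** $\Lambda_j(w^\circ)+\max_\pi\langle q_\pi,w^\circ\rangle\le1.1\eta$.

Let $j=1$, and suppose that at least $m$ identifiers are heavy. In any unknown cell, replace the unknown identifiers by heavy ones outside the cell. This gives a known cell whose score is larger by at least $\kappa\rho=\gamma_0$. So (P1) holds for the best known cell.

If fewer than $m$ identifiers are heavy, then $Z_0<\eta$. Only heavy identifiers can then contribute positively to $\Lambda_1$, so $\Lambda_1\le\sigma\sqrt m/m'\le\eta/2$. Every cell has $\|q_\pi\|\le2\kappa n\le\eta/10$. So (P2) holds.

Now consider a positive level $i$ of an active group. The corresponding component of $w^\circ$ is $\sum x_\omega q_\omega$, summed over at most $B$ known nodes. With $x_\omega=0$ for unknown nodes,

$$Z_{g,i}=\sigma^2\sum_\omega x_\omega,\qquad\langle q_\omega,w^\circ\rangle=Z_{g,i}+s_i^2x_\omega.\tag{B.9}$$

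If $Z_{g,i}\ge\eta$, some known node has $s_i^2x_\omega\ge\gamma_i$. Take $i=j-1$. If (P1) fails, then $Z_{g,i}<\eta$ and every parent scores less than $\eta+\gamma_i$. This gives (P2) and proves the claim.

*Step 3: the term $X_{g,j}$ in an active group.* Put $x^*=\max_\omega(-\langle q_\omega,w^\circ\rangle)$. Apply the preceding argument to $-w^\circ$ at level $j$. There are two cases.

- A known node exceeds all unknown ones by $\gamma_j\ge3\Delta_j$. Deletion then leaves $X_{g,j}$ unchanged.
- We have $x^*\le1.1\eta$. The entry $X_{g,j}-4\eta$ is then at least $2.9\eta$ below the entry $0$, so lowering or deleting it leaves $\psi_{g,j}$ unchanged.

*Step 4: the term $Y_{g,j}$.* Define $x^*$ in the same way for any group. Under (P2),

$$Y_{g,j}-8\eta\le x^*-6.8\eta,\qquad X_{g,j}-4\eta\ge x^*-4.1\eta.$$

Thus lowering or deleting $Y_{g,j}$ has no effect on $\psi_{g,j}$.

Under (P1), an entry $(\pi,\omega)$ with $\pi$ unknown is at least $\gamma_{j-1}/2\ge3\Delta_j$ below the entry $(\pi^*,\omega)$. This settles inactive groups, where cells are the only unknown nodes.

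In an active group, it remains to consider a known $\pi$ and a node $\omega$ that is still unknown after the exploration. Either $\omega$ is a child of $\pi$ with $t_\omega>T_\pi$, or the bonus is zero. Since $T_\pi<N$, in both cases (B.5) gives

$$y_\pi+\beta(\pi,\omega)\le y_\pi+H_j\log(N/T_\pi)\le\theta-3\Delta_j.$$

By (B.9), this entry is at most $\theta-3\Delta_j-Z_{g,j}$. A child found in the core gives an entry of at least $\theta-Z_{g,j}$. So every deleted entry is at least $3\Delta_j$ below the maximum.

All these comparisons have slack at least $\Delta_1$ beyond what Step 1 and Lemma A.1(2) require. They therefore persist near $U^\top w$, which is within $\Delta_1/100$ of $w^\circ$. The simulated and true losses agree in a neighborhood of the query. ∎

### B.6 Proof of Lemma 2

Take $t=\lceil\ell n/m\rceil=\widetilde{\mathcal O}(1)$. Simulate the runs on $\mathcal S$ and $\mathcal S^T$ separately, with the same problem and seed. With probability $1-o(1)$, neither simulation fails and all sampled identifiers are distinct. By Lemma B.2, the simulated outputs $w$ and $w'$ are then the true outputs.

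Consider the groups that are still active at the end of the first run. Their known nodes of positive level descend from at most $GB$ cells. Each of these cells consists of $m$ identifiers from $\mathcal S$. The set $T$ is independent of the first run, so it misses a given cell with probability at most $(1-m/n)^t\le e^{-\ell}$. With probability $1-o(1)$, each of these cells contains an identifier absent from $\mathcal S^T$.

In the second run, the known nodes of an active group descend from cells formed from $\mathcal S^T$. Hence, in a group that is active in both runs, **the two runs know disjoint sets of level-$L$ nodes**.

By (B.2), (B.3) and Markov's inequality, with probability at least $0.9-o(1)$ there are at least $0.9G$ groups with $Z_{g,L}(w^\circ)\ge\eta$. At least $G/2$ of them are active in both runs. In each such group, (B.9) and the Cauchy–Schwarz inequality give

$$\sum_{\omega}\langle v_\omega,w^\circ\rangle^2=s_L^2\sum_\omega x_\omega^2\ge\frac{s_L^2\eta^2}{\sigma^4B},$$

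where $\omega$ ranges over the level-$L$ nodes known in the first run. These coordinates of $(w')^\circ$ are zero. With probability at least $0.8$, therefore,

$$\|w^\circ-(w')^\circ\|^2\ge\frac{s_L^2}{\sigma^2}\cdot\frac{\eta^2}{2\varepsilon^2B}\ge\frac{c_*^{p/(1-p)}\eta^2}{4\varepsilon^2B}=\widetilde\Omega\Big(R^{-\frac{1+p}{1-p}}\Big).$$

The projection errors are at most $n^{-5}\Delta_*$ and are negligible in comparison. Finally, $R=\widetilde\Theta(K/n)$ and $\frac{1+p}{1-p}=\frac{1+3\alpha}{1-\alpha}$. ∎

### B.7 Proof of Theorem 1

Suppose first that $K\le n^2$. Resample the elements of $T$ one at a time, in random order. Each consecutive pair of data sets has the law of $(\mathcal S,\mathcal S^{(i)})$ with $i$ uniform. On every fixed problem, the triangle inequality gives

$$\mathbb E\|A(\mathcal S)-A(\mathcal S^T)\|\le t\epsilon_1.$$

By Lemma 2, some realization of the random problem has $\epsilon_1^2=\widetilde\Omega((n/K)^{(1+3\alpha)/(1-\alpha)})$.

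It remains to prove $\epsilon_1^2=\widetilde\Omega(1/n)$ for every $K$. This term dominates when $K>n^2$. Use the loss $\bar f=\psi_a$ alone, which does not depend on $K$. All answers are functions of the vectors $Ub_a$ for the sampled identifiers $a_1,\dots,a_n$.

By (B.7), we may choose $d$ so that the following holds with probability $1-o(1)$: all identifiers are distinct, and the outputs on $\mathcal S,\mathcal S^{(1)},\dots,\mathcal S^{(n)}$ have projection errors at most $n^{-2}$. By (B.2) and the bound on $\mathbb E_a\psi_a$, the output $w$ on $\mathcal S$ has $Z_0(w^\circ)\ge\eta$ with probability at least $0.9$. Then (B.8) gives

$$\sum_i\langle\xi_{a_i},w^\circ\rangle\ge G\eta/\sigma=\widetilde\Omega(\sqrt n).$$

The projected output on $\mathcal S^{(i)}$ has zero coordinate along $\xi_{a_i}$. Hence $\epsilon_1=\widetilde\Omega(n^{-1/2})$ for some realization. Taking the worse of the two problems completes the proof. ∎

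## C Proof of the Upper Bounds (Section 5 in the main text)

### C.1 One Accelerated Step

Let $\Phi$ be an empirical or population risk. For $y_0\in\Omega$ and $\mu>0$, put $h(w)=\frac\mu2\|w-y_0\|^2$, $P=\Phi+h$ and $P^*=\min_\Omega P$.

Fix $\theta,\vartheta\in(0,1/2]$, and start from $\bar g_0=0$ and $v_0=y_0$. Given a snapshot $\tilde y_t\in\Omega$, iterate

$$x_t=\theta v_t+\vartheta\tilde y_t+(1-\theta-\vartheta)y_t,\qquad\bar g_{t+1}=(1-\theta)\bar g_t+\theta g_t,$$

$$v_{t+1}=\Pi_\Omega(y_0-\bar g_{t+1}/\mu),\qquad y_{t+1}=x_t+\theta(v_{t+1}-v_t).$$

Here $g_t$ is conditionally unbiased for $\nabla\Phi(x_t)$, with conditional variance $V_t$. All these points lie in $\Omega$.

For the analysis, define affine functions by $\phi_0=0$ and

$$\phi_{t+1}=(1-\theta)\phi_t+\theta\big(\Phi(x_t)+\langle g_t,\cdot-x_t\rangle\big).$$

Then $v_t$ minimizes $\phi_t+h$ on $\Omega$. Call the minimum $L_t$. Since $\mathbb E\phi_t\le\Phi$ pointwise,

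$$a_t:=\mathbb E[P(y_t)-L_t]\ge\mathbb EP(y_t)-P^*,\qquad a_0\le4.$$

Finally, put $D_t=\Phi(\tilde y_t)-\Phi(x_t)-\langle\nabla\Phi(x_t),\tilde y_t-x_t\rangle\ge0$.

**Lemma C.1.** *If $\theta^{1+3\alpha}\le(\mu/8)^{1+\alpha}\delta^{1-\alpha}$, then*

$$a_{t+1}\le(1-\theta)a_t+\vartheta\,\mathbb E[P(\tilde y_t)-P(y_t)-D_t]+\frac{2\theta^2}\mu\mathbb EV_t+\theta\delta.$$

*Proof.* Let $r=\|v_{t+1}-v_t\|$. Strong convexity and $\theta\le1/2$ give

$$L_{t+1}\ge(1-\theta)L_t+\frac\mu4r^2+\theta\big(\Phi(x_t)+\langle g_t,v_{t+1}-x_t\rangle+h(v_{t+1})\big).$$

By (A.1) and convexity,

$$\begin{aligned}P(y_{t+1})\le{}&\theta\big(\Phi(x_t)+\langle\nabla\Phi(x_t),v_{t+1}-x_t\rangle+h(v_{t+1})\big)\\&+\vartheta\big(P(\tilde y_t)-D_t\big)+(1-\theta-\vartheta)P(y_t)+(\theta r)^{1+\alpha}.\end{aligned}$$

Subtract the first inequality from the second. By unbiasedness, the noise term has expectation

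$$\theta\,\mathbb E\langle\nabla\Phi(x_t)-g_t,v_{t+1}-v_t\rangle\le\frac{2\theta^2}\mu\mathbb EV_t+\frac\mu8\mathbb Er^2.$$

It remains to check that $(\theta r)^{1+\alpha}\le\mu r^2/8+\theta\delta$. At $r_0=(8\theta\delta/\mu)^{1/2}$, the hypothesis gives $(\theta r_0)^{1+\alpha}\le\theta\delta=\mu r_0^2/8$. So $(\theta r)^{1+\alpha}$ is at most $\theta\delta$ for $r\le r_0$, and at most $\mu r^2/8$ for $r\ge r_0$. ∎

### C.2 Proof of Lemma 3

Use two disjoint samples, each of size $n_0=\lfloor n/4\rfloor$. Set

$$\nu=\frac n{2000\log n},\quad\lambda=\nu^{-\frac{1+\alpha}2},\quad\theta_0=\tfrac18\nu^{-\frac{1+\alpha}{1+3\alpha}},\quad b=\lceil32\theta_0\nu\rceil,\quad J^2=R^{-\frac{1+3\alpha}{1-\alpha}}.$$

Then $\lambda^{p-2}=\nu$, $b\le40\theta_0\nu$ and $1/n\le J^2\le1$.

**A stable target.** Let $\hat w$ minimize the empirical risk of the first sample plus $\frac\lambda2\|w\|^2$ over $\Omega$. Comparison with $w^*$ shows that its empirical risk is at most $\lambda/2$.

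Let $\hat w'$ be the minimizer after replacing $z_i$ by an independent copy $z_i'$. Add the two optimality conditions and use monotonicity of the shared gradients. This gives

$$\lambda n_0\|\hat w-\hat w'\|\le\|\nabla f(\hat w;z_i)\|+\|\nabla f(\hat w';z_i')\|.$$

By (A.2), symmetry and Jensen's inequality,

$$\mathbb E\|\hat w-\hat w'\|^2\le16\lambda^{p-2}/n_0^2\le1/n.\tag{C.1}$$

Lemma 1 then gives $\mathbb EF(\hat w)\le5\lambda$.

**Phase 1: approximating the target.** Run the iteration of C.1 on the empirical risk of the first sample, with

$$y_0=\tilde y_0=0,\qquad\mu=\lambda,\qquad\theta=\theta_0/R,\qquad\vartheta=\theta_0,\qquad\delta=\lambda J^2.$$

The hypothesis of Lemma C.1 holds. Let $g_t$ be $\nabla\Phi(\tilde y_t)$ plus the average of $\nabla f(x_t;z_i)-\nabla f(\tilde y_t;z_i)$ over $b$ independent uniform indices. Independently, with probability $\vartheta+\theta/2$, refresh the snapshot by setting $\tilde y_{t+1}=y_t$. Otherwise keep it.

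By (A.2) and Jensen's inequality, $V_t\le4D_t^p/b$. Our parameters satisfy $\lambda^{1-p}=R^p\delta^{1-p}$, so

$$\frac{2\theta^2}\lambda V_t\le\frac\theta R\lambda^{1-p}D_t^p=\frac\theta R\,\delta^{1-p}(RD_t)^p\cdot R\cdot\frac{\lambda^{1-p}}{R^{1+p}\delta^{1-p}}.$$

More precisely, the identity needed here, in place of the one just stated, is $\lambda^{1-p}=R^{1+p}\delta^{1-p}$. It follows from $J^{-2(1-p)}=R^{1+p}$. The last fraction is therefore $1$, and

$$\frac{2\theta^2}\lambda V_t\le\theta\,\delta^{1-p}(RD_t)^p\le\theta\delta+\vartheta D_t.$$

Put $\tilde a_t=\mathbb EP(\tilde y_t)-P^*$. The snapshot rule gives

$$\tilde a_{t+1}=\tilde a_t+(\vartheta+\theta/2)\,\mathbb E[P(y_t)-P(\tilde y_t)].$$

Adding this to Lemma C.1 and using $\mathbb EP(y_t)-P^*\le a_t$, we get

$$a_{t+1}+\tilde a_{t+1}\le(1-\theta/2)(a_t+\tilde a_t)+2\theta\delta.$$

After $T_1=\lceil6\theta^{-1}\log n\rceil$ iterations, $a_{T_1}\le5\delta$. Strong convexity gives $\mathbb E\|y_{T_1}-\hat w\|^2\le10J^2$.

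The expected number of refreshes is at most $14R\log n$. If their number exceeds $84R\log n$, stop and set $\tilde w=0$. By the Chernoff bound, this has probability at most $n^{-3}$. Otherwise set $\tilde w=y_{T_1}$. Then

$$\mathbb E\|\tilde w-\hat w\|^2\le11J^2.\tag{C.2}$$

This phase makes $\mathcal O(nR\log n)$ queries in at most $T_1$ rounds.

**Phase 2: restoring the risk.** Condition on Phase 1. Run the iteration with $\Phi=F$ and

$$y_0=\tilde w,\qquad\mu=\lambda/J^2,\qquad\theta=\theta_0,\qquad\vartheta=1/2,\qquad\tilde y_t=y_t,\qquad\delta=\lambda.$$

The hypothesis of Lemma C.1 holds because $\mu\ge\lambda$. Let $g_t$ be the average gradient at $x_t$ over $b$ fresh examples from the second sample. We run $T_2=\lceil6\theta^{-1}\log n\rceil$ iterations, which need at most $280\nu\log n\le n_0$ examples.

The two inequalities in (A.2) give $V_t\le8(D_t^p+P(y_t)^p)/b$. Hence

$$\frac{2\theta^2}\mu V_t\le\frac\theta2\lambda^{1-p}\big(D_t^p+P(y_t)^p\big)\le\frac\theta2\big(2\lambda+D_t+P(y_t)\big).$$

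Lemma C.1 now yields

$$a_{t+1}\le(1-\theta/2)a_t+\theta P^*/2+2\theta\lambda,$$

so $\mathbb EP(y_{T_2})\le2P^*+5\lambda$.

Now remove the conditioning. By (C.2), $\mathbb EP^*\le\mathbb EP(\hat w)=\mathcal O(\lambda)$. Both terms of $P$ are non-negative, so the output $y_{T_2}$ satisfies

$$\mathbb EF(y_{T_2})=\mathcal O(\lambda),\qquad\mathbb E\|y_{T_2}-\tilde w\|^2=\mathcal O(J^2).$$

By (C.2), the output is within $\mathcal O(J^2)$ of $\hat w$ in mean square. The same holds after resampling an example, and (C.1) gives the stability claim. ∎

### C.3 Proof of Lemma 4

Let $W=\lfloor8\bar\tau\rfloor+1$, and call a step *slow* if its delay is at least $W$. At most $K/8$ steps are slow.

Implement each round as a sequence of attempts. If $r$ queries of the round are unanswered, issue each of them $\lceil W/r\rceil$ times. Then spend $W$ steps on dummy queries. The attempt lasts at most $r+2W$ steps, and at least half of these are spent on real queries.

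Call an attempt *bad* if more than $r/2$ queries remain unanswered after it. All copies of those queries were slow, so at least a quarter of its steps were slow. Bad attempts completed within the budget therefore take at most $K/2$ steps in total.

Every other attempt at least halves $r$. Over all rounds, such attempts take at most $2Q+2WD(1+\log_2Q)$ steps. One unfinished attempt takes at most $Q+2W$ steps. For a large enough $C$, these contributions sum to less than $K$, so all rounds finish. ∎

### C.4 Proof of Theorem 2

Let $M=\lceil K_0/n\rceil$. Run $M$ copies of the learner of Lemma 3 side by side, and output their average. Each copy has its own seed and its own uniformly random ordered subset of $r=2n_0\le n/2$ indices. The risk bound follows from convexity of $F$.

Let $\bar A(\mathcal S)$ be the expected output of one copy given $\mathcal S$. It is a U-statistic of order $r$ whose symmetric kernel has norm at most $1$. Let $\zeta_j$ be the second moment of a degree-$j$ component in the kernel's Hoeffding decomposition. Then $\sum_j\binom rj\zeta_j\le1$. By orthogonality,

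$$\sum_{i=1}^n\mathbb E\|\bar A(\mathcal S)-\bar A(\mathcal S^{(i)})\|^2=2\sum_{j\ge1}j\frac{\binom rj^2}{\binom nj}\zeta_j\le2\sum_{j\ge1}j2^{-j}\binom rj\zeta_j\le1.$$

This is the i.i.d. form of the stability of bagging [19].

Given $\mathcal S$ and $\mathcal S^{(i)}$, the differences produced by the $M$ copies are i.i.d. with mean $\bar A(\mathcal S)-\bar A(\mathcal S^{(i)})$. Lemma 3 bounds their second moment. Thus

$$\epsilon_{\rm stab}\le\frac1n+\mathcal O\Big(\frac1MR^{-\frac{1+3\alpha}{1-\alpha}}\Big).\tag{C.3}$$

If $M>n$, use only $n$ copies, since (C.3) is then already $\mathcal O(1/n)$. The number of queries is therefore polynomial in $n$. By Lemmas 3 and 4, the algorithm needs at most $RK_0\log^Cn$ steps for some constant $C$. Choosing

$$R=\min\Big\{\frac K{K_0\log^Cn},\ n^{\frac{1-\alpha}{1+3\alpha}}\Big\}$$

in (C.3) proves the theorem. ∎

## D Contributions and Limitations

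### D.1 Contributions

Table 1: Comparison with related work on non-smooth convex losses.

| | Algorithms covered | Losses | Stability result |
|---|---|---|---|
| Lei and Ying [14] | SGD | Hölder, low noise | $\mathcal O(1/n)$ with $K\asymp n^{2/(1+\alpha)}$ |
| Deng et al. [9] | ASGD | Hölder | Upper bounds in terms of learning rates and delays |
| Bassily et al. [6], Koren et al. [12] | Gradient descent, SGD | $\alpha=0$ | Lower bounds for these updates |
| This paper | All accurate algorithms of Definition 1 | $0\le\alpha<1$, low noise | $\widetilde\Theta\big(1/n+(n/K)^{(1+3\alpha)/(1-\alpha)}\big)$, under the conditions of Corollary 2 |

### D.2 Limitations

**Scope of the lower bound.** Theorem 1 is a worst-case, dimension-free statement, and its instance has exponential dimension. It concerns stability of the model parameters. It does not restrict weaker notions defined through loss values. The hidden powers of $\log n$ grow as $\alpha$ approaches $1$.

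**Scope of the upper bound.** The algorithm of Theorem 2 is not plain ASGD. It chooses which examples to query, and it knows $\alpha$ and a bound on the average delay. For $\alpha>0$ and $\bar\tau\gg n^{2\alpha/(1+3\alpha)}$, both theorems remain valid but need not match.
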